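# On multi-inertial acceleration for split variational inclusion problems with subdifferential operators: stepsize and damping thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multi-inertial proximal method with a constant stepsize $\lambda$ for solvable split variational inclusion problems governed by two subdifferentials and a bounded linear operator $\mathcal F$. Any finite number of inertial terms is allowed, with coefficients of either sign. We assume that the coefficients tend to a vector $p$ at the rate $O(1/k)$, that their sum is $1-\alpha/k+O(k^{-5/3})$ with $\alpha>0$, and that the first one never equals $-1$. For every aperiodic $p$, hence for almost every $p$, a variational formula gives a critical stepsize $\gamma(p)$. If $\lambda\|\mathcal F\|^2<\gamma(p)$, the objective error is $O(k^{-\min\{2,\,2\alpha/(3m)\}})$, where $m=\sum_s sp_s$ is the mean lag. In this range the iterates converge weakly when $\alpha\geqslant3m$, and the rate is attained when $\alpha<3m$. If $\lambda\|\mathcal F\|^2>\gamma(p)$, the method diverges geometrically on some problem. For two inertial terms with $p=(1-q,q)$ and $q\ne1$, the critical stepsize is positive exactly when $-1/3<q<1$.

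**Keywords:** Split variational inclusion problems, multi-inertial extrapolation, Nesterov acceleration, critical stepsize, weak convergence.

**2020 MSC:** 47H05, 47J25, 65K05, 90C25, 93D10.

## 1. Introduction

Throughout, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces, $\mathcal F:\mathcal H_1\to\mathcal H_2$ is bounded and linear, and $\mathcal G_i$ is a maximal monotone operator on $\mathcal H_i$. The split variational inclusion problem (SVIP) asks for a point $u^*$ with
$$0\in\mathcal G_1(u^*)\quad\text{and}\quad 0\in\mathcal G_2(\mathcal Fu^*).$$
Its solution set is denoted by $\Psi$. We treat the case in which both operators are subdifferentials, which contains the split feasibility problem.

Write $\mathcal J^{\mathcal G}_\lambda=(I+\lambda\mathcal G)^{-1}$. Byrne et al. [8] solved the SVIP by iterating maps of the form
$$Tz=\mathcal J^{\mathcal G_1}_\lambda\big(z-\lambda\mathcal F^*(I-\mathcal J^{\mathcal G_2}_1)\mathcal Fz\big).\tag{1.1}$$
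For subdifferentials this is a proximal gradient step. Nesterov [22] and Beck and Teboulle [6] accelerated such steps by one inertial term:
$$u_{k+1}=T\big(u_k+\theta_k(u_k-u_{k-1})\big),\qquad\theta_k\approx1-\alpha/k .$$
For $\lambda\|\mathcal F\|^2\leqslant1$, the objective error is $O(k^{-2})$ if $\alpha\geqslant3$ [6, 25] and $O(k^{-2\alpha/3})$ if $0<\alpha<3$ [2, 3]. The latter exponent is optimal for the associated differential inclusion [1]. Chambolle and Dossal [9] proved weak convergence for $\alpha>3$. In 2025, Jang and Ryu [14] and Boţ et al. [7] settled the convergence of the iterates for $\alpha=3$.

Liang [18] and Poon and Liang [23] observed that further inertial terms, possibly with negative coefficients, can succeed where one term does not. Convergence theorems for multi-step schemes were given by Dong et al. [10] and by Iyiola and Shehu [13]. Recently, Kesornprom et al. [15] combined the extrapolation
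$$u_k+\sum_{s=1}^b\theta_{s,k}(u_{k-s+1}-u_{k-s})$$
with self-adaptive steps for the SVIP. They proved weak convergence when the coefficients are nonnegative and summable.

These multi-step theorems keep the inertia small or summable, and none gives the order $k^{-2}$. The experiments in [15] point to another regime. Their largest gain appears when the Beck–Teboulle coefficient is placed, for 200 iterations, on the *second* difference $u_{k-1}-u_{k-2}$. The total inertia is then close to one, but it acts with a lag. This raises the following question.

*If a total inertia $1-\alpha/k$ is distributed over several past differences, which distributions give acceleration?*

In this paper, we answer the question for constant stepsizes. Suppose that the coefficients satisfy condition (C3) of Section 3 and that their limit $p$ is aperiodic. We define a number $\gamma(p)$ and prove that, for $\lambda\|\mathcal F\|^2\ne\gamma(p)$, the method has the rate $O(k^{-2})$ on every solvable problem of our class if and only if
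$$\lambda\|\mathcal F\|^2<\gamma(p)\qquad\text{and}\qquad\alpha\geqslant3\sum_{s=1}^b sp_s .$$
Above the critical stepsize the method can diverge geometrically. Below it we also find the exact worst-case order for smaller $\alpha$. A separate argument covers nonnegative $p$, including pure delays, when all terms are damped proportionally and $\lambda\|\mathcal F\|^2<1$.

Several ingredients come from earlier work. The multipliers that define $\gamma(p)$ are of Zames–Falb type [27]. Such methods were brought to optimization by Lessard et al. [17], and to problems without strong convexity in [11]. Kharitenko and Scherer [16] proved that these multipliers give an exact test for feedback systems with a stable time-invariant linear part when the dimension is unrestricted. Goujaud et al. [12] disproved acceleration of the heavy ball method by constructing cycles. We use the homotopy argument of [19], the separation idea of [20], convex interpolation as in [26], Lyapunov functions modelled on [3, 4, 25], and the argument of [7, 14] for uniqueness of the weak limit. The new difficulty is that our linear part has a double root on the unit circle, while the damping that determines the rate tends to zero.

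## 2. Preliminaries

We write $\Gamma_0(\mathcal H)$ for the proper lower semicontinuous convex functions on $\mathcal H$, and $\mathbb T$ for the unit circle. The letters $c$ and $C$ denote positive constants that may change from line to line. A real Laurent polynomial $S(w)=\sum_jS_jw^j$ acts on sequences by $(Sx)_k=\sum_jS_jx_{k-j}$. For $\Delta=1-w$ we have
$$\langle x_k,\Delta y_k\rangle=\Delta\langle x,y\rangle_k-\langle\Delta x_k,y_{k-1}\rangle,\qquad 2\langle x_k,\Delta x_k\rangle=\Delta(\|x\|^2)_k+\|\Delta x_k\|^2.\tag{2.1}$$

**Lemma 2.1** ([5, 21]).

(i) *A convex function $f:\mathcal H\to\mathbb R$ has a $\gamma$-Lipschitz gradient if and only if $f(z)=\min_y\{\varphi(y)+\frac\gamma2\|z-y\|^2\}$ for some $\varphi\in\Gamma_0(\mathcal H)$. Then $f$ and $\varphi$ have the same infimum and minimizers. Moreover, $a=\nabla f(z)$ if and only if $a\in\partial\varphi(z-a/\gamma)$, and in that case $f(z)=\varphi(z-a/\gamma)+\|a\|^2/(2\gamma)$.*

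(ii) *A convex combination of proximal mappings is a proximal mapping.*

A *local form* in two sequences $x^1,x^2$ is a finite sum $q_k=\sum c^{rs}_{ij}\langle x^r_{k-i},x^s_{k-j}\rangle$ with real coefficients. Its *symbol* at $w\in\mathbb T$ is the Hermitian form $\operatorname{Re}\sum c^{rs}_{ij}w^{i-j}\zeta_r\overline{\zeta_s}$ on $\mathbb C^2$.

**Lemma 2.2.** *If the symbol of $q$ is positive definite on $\mathbb T$, then $q_k\geqslant c(\|x_k^1\|^2+\|x_k^2\|^2)+\Delta U_k$ for some local form $U$.*

*Proof.* For small $c$, the symbol minus $c|\zeta|^2$ is nonnegative. By the matrix Fejér–Riesz theorem [24], it equals $|S(w)\zeta|^2$ for a real matrix polynomial $S$. Hence $q_k-c\|x_k\|^2-\|(Sx)_k\|^2$ has symbol zero. This means that the coefficients of the shifts of each inner product sum to zero, so this form equals $\Delta U_k$ for a local form $U$. □

The next lemma extracts a rate from an approximate energy law.

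**Lemma 2.3.** *Let $b\in\mathbb N$, $\sigma>0$, $\kappa\geqslant1$ and $\beta=\min\{2,2\kappa\sigma/(\kappa+2)\}$. Let $x_k,v_k\in\mathcal H$, $V_k\in\mathbb R$ and $P_k,K_k,\delta_k\geqslant0$. Put*
$$E_k=P_k+K_k,\qquad h_k=\max_{0\leqslant i\leqslant b}\sqrt{E_{k-i}}+\delta_k+\frac{\|x_k\|}k,\qquad\tau_k=\delta_k+k^{-2/3}h_k .$$
*Assume that the following hold for large $k$:*

- (R0) *$\{h_k\}$ is bounded and $\sum\delta_k^2<\infty$;*
- (R1) *$V_k=E_k+O(h_k\tau_k)$ and $\|v_k\|^2\leqslant2K_k+O(h_k\tau_k)$;*
- (R2) *$\Delta x_k=v_k+O(\tau_k)$ and $\Delta v_k=O(\tau_k)$;*
- (R3) *$\Delta V_k\leqslant-c\delta_k^2-2\sigma K_k/k+O(h_k\tau_k/k)$;*
- (R4) *$\langle\Delta v_k+\sigma v_k/k,\,x_k\rangle\leqslant-\kappa P_k+O(h_k\tau_k)$.*

*Then $h_k^2=O(k^{-\beta})$. If $\beta=2$, the sequence $\kappa k^2E_k+2k\langle x_k,\Delta x_k\rangle+(\sigma-1)\|x_k\|^2$ converges.*

*Proof.* For $0\leqslant t\leqslant\beta$ put $\Lambda_k=k^th_k^2$ and $X_k=k^t\delta_k^2$. We claim that $\{\Lambda_k\}$ is bounded and $\sum X_k<\infty$. For $t=0$ this is (R0). By induction in steps of at most $1/2$, it suffices to prove the claim for $t>0$ under the assumptions
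$$\Lambda_k=O(\sqrt k),\qquad\sum k^{-1/2}X_k<\infty.\tag{2.2}$$
Let $\nu=t/\kappa$ and $\nu'=\nu(\sigma+1-t)$. Since $t\leqslant\beta$, we have $t+2\nu\leqslant2\sigma$ and $\nu'\geqslant\nu^2$. Define
$$\mathcal L_k=k^tV_k+\nu k^{t-1}\langle x_k,v_k\rangle+\tfrac12\nu'k^{t-2}\|x_k\|^2 .$$
We have $\tau_k\leqslant2h_k$ and $\|v_k\|=O(h_k)$. From (2.1), (R1)–(R4) and $t\leqslant2$, we get
$$\begin{aligned}
\Delta(k^tV_k)&\leqslant-cX_k+k^{t-1}\big[tE_k-2\sigma K_k+O(h_k\tau_k)\big],\\
\Delta(k^{t-1}\langle x_k,v_k\rangle)&\leqslant k^{t-1}\big[2K_k-\kappa P_k+(t-1-\sigma)\langle x_k,v_k\rangle/k+O(h_k\tau_k)\big],\\
\Delta(\tfrac12k^{t-2}\|x_k\|^2)&\leqslant k^{t-1}\big[\langle x_k,v_k\rangle/k+O(h_k\tau_k)\big].
\end{aligned}$$
Add these with weights $1,\nu,\nu'$. The terms in $P_k$ and $\langle x_k,v_k\rangle$ cancel, and $K_k$ has a nonpositive coefficient. Since $k^th_k\tau_k=\sqrt{\Lambda_kX_k}+k^{-2/3}\Lambda_k$, Young's inequality gives
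$$\Delta\mathcal L_k\leqslant-cX_k+Ck^{-5/3}\Lambda_k .\tag{2.3}$$
By (R1) and $\nu'\geqslant\nu^2$,
$$\mathcal L_k\geqslant\tfrac12k^t\|v_k+\nu x_k/k\|^2-C\big(\sqrt{\Lambda_kX_k}+k^{-2/3}\Lambda_k\big).\tag{2.4}$$
By (2.2), the last term of (2.3) is summable and $\liminf\sqrt kX_k=0$. Thus (2.4) gives $\limsup\mathcal L_k\geqslant0$. It follows from (2.3) that $\mathcal L_k$ converges and $\sum X_k<\infty$.

Put $Y_k=1+\max_{i\leqslant k}\sqrt{\Lambda_i}$. By (2.4) and (R2), the vector $o_k=x_k+k\Delta x_k/\nu$ satisfies $\|o_k\|^2\leqslant Ck^{2-t}Y_k$. Since $x_k$ is a convex combination of $x_{k-1}$ and $o_k$, we obtain $\|x_k\|^2\leqslant Ck^{2-t}Y_k$. Then (2.4) gives $k^t\|v_k\|^2\leqslant CY_k$, and the definition of $\mathcal L_k$ gives $k^tE_k\leqslant CY_k$. Hence $\Lambda_k\leqslant CY_k$, so $\{\Lambda_k\}$ is bounded. This proves the claim.

Finally, if $t=\beta=2$, then $k^2h_k\tau_k\to0$. The sequence in the statement therefore equals $\kappa\mathcal L_k+o(1)$. □

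## 3. Main results

We work under the following conditions.

- **(C1)** $\mathcal G_i=\partial g_i$ with $g_i\in\Gamma_0(\mathcal H_i)$ for $i=1,2$, and $\Psi\ne\emptyset$.
- **(C2)** $\mathcal F$ is bounded and linear, and $L=\|\mathcal F\|^2>0$.
- **(C3)** The real numbers $\theta_{s,k}$, $1\leqslant s\leqslant b$, satisfy $\theta_{1,k}\ne-1$ and, for some $p\in\mathbb R^b$ and $\alpha>0$,
$$\theta_{s,k}=p_s+O(1/k),\qquad\sum_{s=1}^b\theta_{s,k}=1-\frac\alpha k+O(k^{-5/3}).$$

The condition $\theta_{1,k}\neq-1$ says that the newest iterate is actually used. It is needed only for the counterexamples.

**Algorithm 3.1** (Multi-inertial proximal method with a constant stepsize).

**Initialization:** Choose $\lambda>0$ and $u_{-b},\dots,u_0\in\mathcal H_1$. For $k\geqslant1$, with $T$ as in (1.1), compute
$$z_k=u_{k-1}+\sum_{s=1}^b\theta_{s,k}(u_{k-s}-u_{k-s-1}),\qquad u_k=Tz_k.\tag{3.1}$$

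We measure the error by the objective
$$\Theta(u)=g_1(u)+\min_y\big\{g_2(y)+\tfrac12\|\mathcal Fu-y\|^2\big\}-\min g_1-\min g_2 .$$
It is nonnegative and vanishes exactly on $\Psi$.

By (C3), $\sum_sp_s=1$. We put
$$p(w)=\sum_{s=1}^bp_sw^s,\quad Q(w)=\frac{1-p(w)}{1-w},\quad\Phi(w)=(1-w)^2Q(w),\quad m=Q(1)=\sum_{s=1}^bsp_s .$$

**Definition 3.2.** The vector $p$ is *aperiodic* if $p(w)\ne1$ for all $w\in\mathbb T\setminus\{1\}$. Let $\mathcal M$ be the set of nonzero finite sums $\sum_{j\in\mathbb Z\setminus\{0\}}\mu_j(1-w^j)$ with $\mu_j\geqslant0$. The *critical stepsize* $\gamma(p)$ is the supremum of all $\gamma>0$ for which some $M,N\in\mathcal M$ satisfy
$$4\operatorname{Re}(\Phi\overline M)\operatorname{Re}N\geqslant\gamma\,|M-(1-\Phi)N|^2\quad\text{on }\mathbb T.\tag{3.2}$$
If there is no such $\gamma$, we set $\gamma(p)=0$.

**Theorem 3.3.** *Assume* (C1)–(C3) *and one of the following:*

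- (A) *$p$ is aperiodic and $\lambda L<\gamma(p)$;*
- (B) *$p_s\geqslant0$ and $\theta_{s,k}=(1-\alpha/k)p_s+O(k^{-5/3})$ for all $s$, and $\lambda L<1$.*

*Then $m>0$, and every sequence generated by Algorithm 3.1 has the following properties:*

(i) *$\Theta(u_k)=O(k^{-\min\{2,\,2\alpha/(3m)\}})$;*

(ii) *if $\alpha\geqslant3m$, then $\{u_k\}$ has a weak limit, which belongs to $\Psi$.*

**Theorem 3.4.** *Fix $\lambda,L>0$ and coefficients satisfying* (C3). *In each case below there is a problem satisfying* (C1) *and* (C2) *on a separable Hilbert space, with initial points $u_{-b}=\dots=u_0$, for which the stated bounds hold for all large $k$.*

(i) *If $p$ is aperiodic and $\lambda L>\gamma(p)$, then $\|u_k\|\geqslant c\rho^k$ and $\Theta(u_k)\geqslant c\rho^{2k}$ for some $\rho>1$.*

(ii) *If $\alpha<3m$, then $\Theta(u_k)\geqslant ck^{-2\alpha/(3m)}$ and $\|u_k\|\geqslant ck^{(2m-\alpha)/(3m)}$.*

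The two theorems give the following classification.

**Corollary 3.5.** *Assume* (C3), *let $p$ be aperiodic, and let $\lambda L\neq\gamma(p)$. Then $\Theta(u_k)=O(k^{-2})$ for all problems satisfying* (C1) *and* (C2) *and all initial points if and only if $\lambda L<\gamma(p)$ and $\alpha\geqslant3m$.*

We first normalize the problem. Let $\gamma=\lambda L$. Let $\mathcal P_\gamma$ be the class of pairs $(f,g)$ of nonnegative functions in $\Gamma_0$ that vanish at $0$, where $f$ has a $\gamma$-Lipschitz gradient. After translating a point of $\Psi$ to the origin, we have
$$\lambda\Theta=f+g,\qquad T=\operatorname{prox}_g\circ(I-\nabla f),\qquad(f,g)\in\mathcal P_\gamma,$$
with $g=\lambda(g_1-\min g_1)$. Conversely, every pair in $\mathcal P_\gamma$ arises in this way. Indeed, with $\varphi$ as in Lemma 2.1, take $\mathcal F=\sqrt L\,I$, $g_1=g/\lambda$ and $g_2=\varphi(\cdot/\sqrt L)/\lambda$.

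For any sequence $z$ and $u_k=Tz_k$, we write
$$\begin{gathered}d=\Delta u,\qquad e=z-(1-\Phi)u,\qquad r=z-u=e-\Phi u,\\ a_k=\nabla f(z_k),\qquad n=r-a,\qquad y=z-a/\gamma.\end{gathered}\tag{3.3}$$
Then $n_k\in\partial g(u_k)$, $a_k\in\partial\varphi(y_k)$ and $\|a_k\|^2\leqslant2\gamma f(z_k)$. Convexity gives, with $\kappa=1$,
$$\langle r_k,u_k\rangle=\langle n_k,u_k\rangle+\langle a_k,z_k\rangle-\langle a_k,r_k\rangle\geqslant\kappa\big(g(u_k)+f(z_k)\big)-\langle a_k,r_k\rangle.\tag{3.4}$$
For Algorithm 3.1 we have $e_k=\sum_s(\theta_{s,k}-p_s)d_{k-s}$.

### 3.1. Strict multipliers

Given $M$ and $N$, put $W=M-(1-\Phi)N$ and
$$A=\frac{\operatorname{Re}(\Phi\overline M)}{|1-w|^4},\qquad B=\frac W{(1-w)^3},\qquad D=\frac{\operatorname{Re}N}{|1-w|^2}.$$
We call $M,N\in\mathcal M$ a *strict pair for $\gamma$* if the following two conditions hold.

- $M=\Delta M_1$, $N=\Delta N_1$ and $M-N=\Delta^3R$ for Laurent polynomials $M_1,N_1,R$ with $M_1(1)=N_1(1)=1$.
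- The functions $A,B,D$, which are then trigonometric polynomials, satisfy $D>0$ and $4AD>\gamma|B|^2$ on $\mathbb T$.

The next lemma makes the thresholds in the two theorems coincide.

**Lemma 3.6.** *Let $p$ be aperiodic and $\gamma_1>0$. Let*
$$M=\mu_\infty+\sum_{j\ne0}\mu_j(1-w^j),\qquad N=\nu_\infty+\sum_{j\ne0}\nu_j(1-w^j)$$
*have nonnegative summable coefficients, not all zero. Assume that*
$$\operatorname{Re}(\Phi\overline M)\geqslant0\quad\text{and}\quad4\operatorname{Re}(\Phi\overline M)\operatorname{Re}N\geqslant\gamma_1|W|^2\quad\text{on }\mathbb T.\tag{3.5}$$
*Then $\Phi$ has no zero in the open unit disc, $m>0$, and $m_2:=\sum_ss^2p_s>0$. Moreover, there is a strict pair for every $\gamma\in(0,\gamma_1)$. In particular, $\gamma(p)\geqslant\gamma_1$.*

For $M,N\in\mathcal M$, inequality (3.2) implies both parts of (3.5) with $\gamma_1=\gamma$, because $\operatorname{Re}N>0$ outside a finite set.

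*Proof.* **Step 1: zeros of $\Phi$ and $N$.** The identity $|1-w^j|^2=2\operatorname{Re}(1-w^j)$ and the Cauchy–Schwarz inequality give
$$|M|^2\leqslant C\operatorname{Re}M,\qquad|N|^2\leqslant C\operatorname{Re}N.\tag{3.6}$$
If one of $M,N$ vanished identically, so would $W$, and then so would the other. Hence each has only finitely many zeros. By (3.5), $|M/N-1+\Phi|^2\leqslant C|\Phi||M/N|$. Thus $M/N\to1$ as $w\to1$.

Suppose that $w_0\ne1$ is a common zero of $M$ and $N$. Then $\mu_\infty=\nu_\infty=0$, and $w_0^j=1$ whenever $\mu_j+\nu_j>0$. Both functions are therefore invariant under $w\mapsto w_0w$. Hence $M/N\to1$ and $W/N\to\Phi(w_0)\neq0$ as $w\to w_0$. By (3.5), $\operatorname{Re}N/|N|$ stays away from zero near $w_0$, and so
$$\liminf_{w\to w_0}\frac{\operatorname{Re}M}{|M|}=\liminf_{w\to1}\frac{\operatorname{Re}M}{|M|}>0.\tag{3.7}$$

If $\Phi(w_0)$ were negative at some $w_0\in\mathbb T$, then (3.5) and (3.6) would give $M(w_0)=N(w_0)=0$ and $\operatorname{Re}M=o(|M|)$ near $w_0$. This contradicts (3.7). Thus $\Phi+t$ has no zero on $\mathbb T$ for any $t>0$. Its number of zeros in the disc is then independent of $t$, and it is zero for large $t$. By the open mapping theorem, $\Phi$ omits $(-\infty,0]$ on the open disc.

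A zero of order at least three at $1$ would produce negative values in the disc, so $m\ne0$. Since $\Phi(0)=1$, we have $\Phi>0$ on $[0,1)$, and hence $m>0$.

For $w=e^{i\omega}$ we have
$$\Phi=-|1-w|^2wQ,\qquad wQ=m+\tfrac i2(m+m_2)\omega+O(\omega^2).\tag{3.8}$$
For small $\omega>0$, the boundary value of $\arg\Phi$ is $-\pi+(m+m_2)\omega/(2m)+O(\omega^2)$. It is at least $-\pi$, so $m+m_2\geqslant0$.

By (3.5) and (3.8), $\operatorname{Re}M\leqslant C|\omega||M|$. This rules out (3.7), so $M$ and $N$ have no common zero other than $1$. A zero of $\operatorname{Re}N$ is a zero of $N$, of $W$ and hence of $M$. Therefore $\operatorname{Re}N>0$ on $\mathbb T\setminus\{1\}$.

**Step 2: moments.** From $\operatorname{Re}M\leqslant C|\omega||M|$ and (3.6), we get $M=O(\omega)$ and $\operatorname{Re}M=O(\omega^2)$. Hence $N=O(\omega)$ and $\operatorname{Re}(\Phi\overline M)=O(\omega^4)$. Now (3.5) gives $W=O(|\omega|^{5/2})$, so $\operatorname{Re}N=O(\omega^2)$. A second use of (3.5) gives $W=O(\omega^3)$ and $M-N=O(\omega^3)$.

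It follows that $\mu_\infty=\nu_\infty=0$ and, by Fatou's lemma, that $\sum j^2(\mu_j+\nu_j)<\infty$. The moments $\mu'=\sum j\mu_j$ and $\mu''=\sum j^2\mu_j$ equal those of $\{\nu_j\}$.

Let $A_j$ be the function $A$ for $M=1-w^j$. By (3.8), $|A_j|\leqslant Cj^2$ and $2A_j(1)=(m+m_2)j-mj^2$. Thus $A$, $D$ and $N/(1-w)$ are continuous on $\mathbb T$. They also depend continuously, in the uniform norm, on the coefficients in the norm $\sum j^2|\cdot|$. Moreover, $B$ is bounded and $D\geqslant c$.

We have
$$0\leqslant2A(1)=(m+m_2)\mu'-m\mu'' .$$
Hence $\mu'>0$. Since $\mu''\geqslant\mu'$, we also get $m_2\geqslant0$. If $m_2=0$, then $\mu''=\mu'$, which forces $M=N=\mu'(1-w)$. In that case $A(1)=0$ and $B(1)=\mu'm\ne0$, contrary to (3.5). So $m_2>0$.

**Step 3: strictness.** The function $|Q|^2\operatorname{Re}N$ is positive away from $1$, and $A_1(1)=m_2/2>0$. We can thus fix $\eta>0$ with $|Q|^2\operatorname{Re}N+\eta A_1\geqslant c$ on $\mathbb T$. For $0<t<1$ put
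$$M^t=(1-t)M+tN+t\eta(1-w),\qquad N^t=N+t\eta(1-w).$$
Since $N-M=\Phi N-W$, the corresponding functions satisfy
$$A^t=A+t\big(|Q|^2\operatorname{Re}N+\eta A_1+O(|B|)\big),\qquad B^t=B+O(t),\qquad D^t\geqslant D .$$
Since $|B|^2\leqslant CA$, there is $a_0>0$ such that $A^t\geqslant A+ct$ wherever $A\leqslant a_0$. On that set,
$$4A^tD^t\geqslant\gamma_1|B|^2+ct,\qquad\gamma|B^t|^2\leqslant\gamma_1|B|^2+O(t^2).$$
On its complement, $4A^tD^t-\gamma|B^t|^2\geqslant4(1-\gamma/\gamma_1)a_0\min D-O(t)$. We fix a small $t$ and rename the pair $M,N$. Then $\inf(4AD-\gamma|B|^2)>0$.

**Step 4: finite support.** The function $R=(M-N)/(1-w)^3$ is bounded, and Step 3 gives
$$\big|R+QN/(1-w)\big|\leqslant2\sqrt{AD/\gamma}-c .\tag{3.9}$$
Its Fourier coefficients satisfy $R_j\to0$ and $\sum j^2|\Delta^3R_j|<\infty$. Summation from $\pm\infty$ gives $\sum|j||\Delta^2R_j|<\infty$ and $\sum|\Delta R_j|<\infty$.

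Choose an even $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=1$ and nonnegative Fourier transform. Let $R^{(l)}=\sum_j\chi(j/l)R_jw^j$. This is the convolution of $R$ with a nonnegative approximate identity. The other functions in (3.9) are continuous, so $R^{(l)}$ satisfies (3.9) with $c/2$ for large $l$.

Write $(1-w)^3R^{(l)}=\sum_{j\ne0}c_j^{(l)}(1-w^j)$. We claim that
$$\sum_jj^2\big|c_j^{(l)}-(\mu_j-\nu_j)\big|\to0 .$$
By the discrete Leibniz rule, the difference inside the absolute value is bounded by $|\chi(j/l)-1||\Delta^3R_j|$ plus, up to bounded shifts, terms $Cl^{-i}|\Delta^{3-i}R_j|$ with $i=1,2,3$ and $|j|\leqslant Cl$. The weighted sum for $i=3$ tends to zero because $R_j\to0$. The others tend to zero by dominated convergence.

Add $\min\{\mu_j,\nu_j\}\mathbf 1_{|j|\leqslant l}$ to the positive part and to the negative part of $c_j^{(l)}$. This gives finitely supported nonnegative sequences that converge to $\{\mu_j\}$ and $\{\nu_j\}$ in the weighted norm. Their multipliers differ by $(1-w)^3R^{(l)}$. By the continuity noted in Step 2, they satisfy the strict inequalities for large $l$. Division by their common positive first moment gives a strict pair. □

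### 3.2. Convergence

Under (A), Lemma 3.6 shows that $m>0$ and provides a strict pair for $\gamma=\lambda L$. We fix this pair.

**Lemma 3.7.** *Assume* (A). *There is an integer $I$ with the following property. For $(f,g)\in\mathcal P_\gamma$ and sequences as in* (3.3), *put*
$$\begin{gathered}E_k=g(u_k)+f(z_k)+\tfrac m2\|d_k\|^2,\qquad\varepsilon_k^2=\sum_{|i|\leqslant I}\|e_{k+i}\|^2,\\ \delta_k^2=\sum_{|i|\leqslant I+b}\big(\|\Delta d_{k+i}\|^2+\|\Delta a_{k+i}\|^2\big).\end{gathered}$$
*Then there are numbers $V_k$ such that*
$$|V_k-E_k|\leqslant C\big(\sqrt{E_k}+\delta_k+\varepsilon_k\big)(\delta_k+\varepsilon_k),\qquad\Delta V_k\leqslant-c\delta_k^2+\langle e_k,d_k\rangle+C\varepsilon_k^2.\tag{3.10}$$
*The constants do not depend on $f$, $g$ or the sequences.*

*Proof.* We take $I$ large enough to cover the finitely many shifts below. Write $\xi=\Delta d$, $\mathbf g_k=g(u_k)$ and $\boldsymbol\varphi_k=\varphi(y_k)$. Add the subgradient inequalities between the indices $k$ and $k-j$, with weights $\mu_j$ for $g$ and $\nu_j$ for $\varphi$. By (3.3), we get at every index
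$$\begin{aligned}M\mathbf g+N\boldsymbol\varphi&\leqslant\langle n,Mu\rangle+\langle a,Ny\rangle\\&=\langle e,Mu\rangle+\langle a,Ne\rangle-\big[\langle\Phi u,Mu\rangle+\langle a,Wu\rangle+\gamma^{-1}\langle a,Na\rangle\big].\end{aligned}\tag{3.11}$$
Write $M_1=1+\Delta M_2$, $N_1=1+\Delta N_2$ and $Q=m+\Delta Q_1$. We have $\Phi u=Q\xi$, $Mu=d+M_2\xi$ and $Wu=\Delta B\xi$. By (2.1), the bracket in (3.11) equals $\Delta Y+q$, where
$$Y=\frac m2\|d\|^2+\frac{\|a\|^2}{2\gamma}+\langle d,Q_1\xi\rangle+\langle a,B\xi+\gamma^{-1}N_2\Delta a\rangle$$
and $q$ is a local form in $(\xi,\Delta a)$.

This is an algebraic identity in $u$ and $a$. Summing it over finitely supported sequences and using Parseval's identity shows that the symbol of $q$ is
$$A|\zeta_1|^2-\operatorname{Re}(wB\zeta_1\overline{\zeta_2})+\gamma^{-1}D|\zeta_2|^2 .$$
It is positive definite. We apply Lemma 2.2 and then average the positive term over $|i|\leqslant I+b$, which changes it only by the difference of a local form. This gives $q_k\geqslant2c\delta_k^2+\Delta U_k$ with $U_k=O(\delta_k^2)$. Also,
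$$\langle e,Mu\rangle+\langle a,Ne\rangle=\langle e,d\rangle+\Delta\langle a,N_1e\rangle+O(\delta\varepsilon).$$
Hence the second inequality of (3.10) holds for
$$V=M_1\mathbf g+N_1\boldsymbol\varphi+Y+U-\langle a,N_1e\rangle .$$

For the first inequality, put $Z_k=(\sqrt{E_k}+\delta_k+\varepsilon_k)(\delta_k+\varepsilon_k)$. For indices $i$ near $k$, the vectors $a_i,d_i$ are $O(\sqrt{E_k}+\delta_k)$, and $r_i=O(\delta_k+\varepsilon_k)$. Convexity gives
$$\langle n_{i-1},d_i\rangle\leqslant\Delta\mathbf g_i\leqslant\langle n_i,d_i\rangle,\qquad\langle a_{i-1},\Delta y_i\rangle\leqslant\Delta\boldsymbol\varphi_i\leqslant\langle a_i,\Delta y_i\rangle .$$
Since $n=r-a$ and $\Delta y=d+\Delta r-\Delta a/\gamma$, we obtain
$$\Delta\mathbf g_i=-\langle a_k,d_k\rangle+O(Z_k),\qquad\Delta\boldsymbol\varphi_i=\langle a_k,d_k\rangle+O(Z_k).$$
Therefore
$$M_1\mathbf g+N_1\boldsymbol\varphi=\mathbf g+\boldsymbol\varphi+M_2\Delta(\mathbf g+\boldsymbol\varphi)-R\Delta^2\boldsymbol\varphi=\mathbf g+\boldsymbol\varphi+O(Z).$$
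As $\boldsymbol\varphi_k+\|a_k\|^2/(2\gamma)=f(z_k)$, this gives $V_k=E_k+O(Z_k)$. □

The energy $V_k$ may involve future iterates, and its sign is not evident. The next lemma will supply the sign.

**Lemma 3.8.** *Under* (A), *the iterates of Algorithm 3.1 satisfy $\rho^k\|u_k\|\to0$ for every $\rho\in(0,1)$.*

*Proof.* We may take $\rho$ close to $1$. For sequences that vanish at $k\leqslant0$, let $\|x\|_\rho^2=\sum\rho^{2k}\|x_k\|^2$. Since $\Phi(0)=1$, every such input $e$ determines a unique such solution of
$$z=(1-\Phi)u+e,\qquad u_k=Tz_k .\tag{3.12}$$

Suppose first that $\|e\|_\rho$ and $\|u\|_\rho$ are finite. Since $E_k\leqslant C(\|z_k\|^2+\|d_k\|^2)$, we may sum the second inequality of (3.10) with weights $\rho^{2k}$. The left side becomes $(1-\rho^2)\sum\rho^{2k}V_k$, and $V_k\geqslant E_k/2-C(\delta_k^2+\varepsilon_k^2)$. For $\rho$ close to $1$, we obtain
$$\tfrac m4(1-\rho^2)\|d\|_\rho^2\leqslant\|e\|_\rho\|d\|_\rho+C\|e\|_\rho^2 .$$
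Hence
$$\|u\|_\rho+\|z\|_\rho\leqslant C_\rho\|e\|_\rho,\tag{3.13}$$
with the same constant for all pairs in $\mathcal P_\gamma$.

We now remove the assumption $\|u\|_\rho<\infty$. For $0\leqslant t\leqslant1$ let
$$T_t=\big((1-t)I+t\operatorname{prox}_g\big)\circ(I-t\nabla f).$$
By Lemma 2.1(ii), $T_t$ comes from a pair in $\mathcal P_\gamma$. Also, $\|T_tz-T_{t'}z\|\leqslant C|t-t'|\|z\|$. Call $t$ *good* if (3.13) holds for $T_t$ and every input of finite norm. The value $0$ is good, because then $\Phi u=e$ and $1/\Phi$ is analytic in the open disc.

Let $t$ be good. The recursion is causal, so (3.13) also holds for norms truncated at any index. Let $(u,z)$ solve (3.12) for $T_{t'}$, and put $\tilde u_k=T_tz_k$. Then $(\tilde u,z)$ solves (3.12) for $T_t$ with the input $e+(1-\Phi)(u-\tilde u)$. In truncated norms,
$$\|z\|_\rho\leqslant C_\rho\|e\|_\rho+C'_\rho|t-t'|\,\|z\|_\rho .$$
Thus $\|z\|_\rho<\infty$, and $t'$ is good, whenever $|t-t'|\leqslant1/(2C_\rho')$. After finitely many steps we find that $1$ is good.

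Finally, take the iterates of Algorithm 3.1 and replace those with $k\leqslant0$ by zero. They solve (3.12) with an input satisfying $\|e_k\|\leqslant Ck^{-1}\sum_{i=1}^{b+1}\|u_{k-i}\|$ for large $k$. The truncated form of (3.13) then gives $\|u\|_\rho<\infty$. □

**Proof of Theorem 3.3.** In case (B) we have $m\geqslant1$, so $m>0$ in both cases. We verify the hypotheses of Lemma 2.3 with $\sigma=\alpha/m$ and the number $\kappa$ from (3.4).

*Case* (A). Take $V_k$ and $\delta_k$ from Lemma 3.7, and put
$$P_k=g(u_k)+f(z_k),\qquad K_k=\tfrac m2\|d_k\|^2,\qquad x=\sqrt m\,u,\qquad v=Qd/\sqrt m .$$
By (C3),
$$e_k=-\frac\alpha kd_k+O\big(\delta_k/k+k^{-5/3}\sqrt{E_k}\big),\qquad\varepsilon_k=O\big((\sqrt{E_k}+\delta_k)/k\big).\tag{3.14}$$
Since $Qd=md+O(\delta)$, conditions (R1)–(R3) follow from (3.10) and (3.14). Moreover, $\sqrt m\,\Delta v=e-r$, so
$$\sqrt m\,(\Delta v_k+\sigma v_k/k)=-r_k+O(\tau_k/k),\qquad r_k=O(\tau_k).\tag{3.15}$$
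Together with (3.4), this gives (R4).

It remains to prove (R0). For large $k$, (3.10) and (3.14) give
$$V_{k-1}\geqslant V_k+c\delta_k^2-Ck^{-5/3}E_k,\qquad V_k\geqslant E_k/2-C\delta_k^2 .$$
Hence, for some small $\eta>0$ and all large $k$,
$$V_{k-1}\geqslant(1-\eta)V_k+c(E_k+\delta_k^2).$$
We iterate this inequality. By Lemma 3.8, $(1-\eta)^jV_{k+j}\to0$ as $j\to\infty$, and so $V_{k-1}\geqslant c(E_k+\delta_k^2)$. It follows that
$$V_k+c\delta_k^2\leqslant(1+Ck^{-5/3})V_{k-1}.$$
Thus $\{V_k\}$ and $\{E_k\}$ are bounded, $\sum\delta_k^2<\infty$ and $\|u_k\|=O(k)$. This is (R0).

*Case* (B). The coefficients $\sum_{s>i}p_s$ of $Q$ are nonnegative, their sum is $m$, and $Q(0)=1$. Write $p=Q/m+\Delta S$ with a polynomial $S$. Put
$$P_k=(f+g)(u_k),\qquad K=\tfrac12Q\|d\|^2,\qquad\delta_k=\|r_k\|,$$
$$V_k=E_k+\frac\alpha k(S\|d\|^2)_k,\qquad x=\frac{Qu}{\sqrt m},\qquad v_k=\frac1{\sqrt m}\Big(Qd+\frac\alpha kSd\Big)_k .$$
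Convexity and the descent lemma give $\Delta P_k\leqslant\langle r_k,d_k\rangle+\frac\gamma2\|r_k\|^2$. We also have
$$r_k+d_k=(1-\alpha/k)(pd)_k+O\Big(k^{-5/3}\max_{1\leqslant i\leqslant b}\sqrt{E_{k-i}}\Big).\tag{3.16}$$
Use $2\langle r,d\rangle=\|r+d\|^2-\|r\|^2-\|d\|^2$, Jensen's inequality and $\Delta K=\frac12(1-p)\|d\|^2$. This gives
$$\Delta E_k\leqslant-\frac{1-\gamma}2\delta_k^2-\frac\alpha k(p\|d\|^2)_k+Ck^{-5/3}\max_{1\leqslant i\leqslant b}E_{k-i}.$$
This inequality implies (R0). With the definition of $S$, it also implies (R3). Condition (R1) follows from $\|Qd\|^2\leqslant mQ\|d\|^2$. By (3.16) and $\Delta Q=1-p$, relation (3.15) holds again, and (R2) follows. Finally, $x_k=\sqrt m\,u_k+O(h_k)$, $a_k=O(h_k)$ and $f(z_k)=f(u_k)+O(h_k\delta_k)$. So (3.4) and (3.15) give (R4).

*Conclusion in both cases.* Lemma 2.3 with $\kappa=1$ gives $h_k^2=O(k^{-\beta})$, where $\beta=\min\{2,2\alpha/(3m)\}$. In case (B) we have $\lambda\Theta(u_k)=P_k$. In case (A) we use $f(u_k)\leqslant2f(z_k)+\gamma\|r_k\|^2$. Thus $\Theta(u_k)=O(h_k^2)$, which proves (i).

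Let $\beta=2$. Then $\sigma>1$, the sequence $\{u_k\}$ is bounded, and its weak cluster points lie in $\Psi$ by lower semicontinuity of $\Theta$. Let $u',u''$ be two of them. Put $\bar u=u$ in case (A) and $\bar u=Qu/m$ in case (B), so that $\bar u_k-u_k\to0$. Let $s_k=\langle\bar u_k,u'-u''\rangle$.

Apply the last assertion of Lemma 2.3 with the origin at $u'$ and then at $u''$. The quantities $E_k$ and $\Delta x_k$ are the same for both choices. By subtraction, $\tilde s_k=s_k+k\Delta s_k/(\sigma-1)$ converges. We have
$$s_k=\frac{ks_{k-1}+(\sigma-1)\tilde s_k}{k+\sigma-1},$$
and the weights of $\tilde s_k$ are not summable. Hence $s_k$ converges. It follows that $\langle u',u'-u''\rangle=\langle u'',u'-u''\rangle$, so $u'=u''$. This proves (ii). □

### 3.3. Sharpness

We prescribe the iterates first and construct the problem afterwards. Let $u_k,a_k\in\mathcal H$ and $\mathbf g_k,\boldsymbol\varphi_k\in\mathbb R$ be given for $k\geqslant1$, and let $u_k=0$ for $k\leqslant0$. Define $z_k$ by the first formula in (3.1). Put $n_k=z_k-u_k-a_k$ and $y_k=z_k-a_k/\gamma$. Add an index $*$ at which all these quantities vanish. The *slacks* of the data are
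$$S_{ik}=\mathbf g_i-\mathbf g_k-\langle n_k,u_i-u_k\rangle,\qquad S'_{ik}=\boldsymbol\varphi_i-\boldsymbol\varphi_k-\langle a_k,y_i-y_k\rangle,$$
where $i,k\in\mathbb N\cup\{*\}$.

**Lemma 3.9.** *Suppose that the slacks are bounded below and that, for some $k_0$, they are nonnegative whenever $i,k\notin\{1,\dots,k_0\}$. Then there are $\eta>0$ and $(f,g)\in\mathcal P_\gamma$ on $\mathbb R\times\mathcal H$ with the following property. If all initial points equal $(1,0)$, the iterates have the form $(t_k,\eta u_k)$, and $g(t_k,\eta u_k)\geqslant\eta^2\mathbf g_k$.*

*Proof.* Put $t_k=1$ for $k\leqslant0$ and $t_k=\epsilon z_k^0$ for $k\geqslant1$, where $z_k^0$ is the extrapolation (3.1) of $\{t_k\}$. Since $\theta_{1,k}\ne-1$, each $t_k$ with $k\geqslant1$ is a polynomial of degree exactly $k$ in $\epsilon$. For small $\epsilon\in(0,1/2)$ we have $t_k\to0$. By avoiding countably many values of $\epsilon$, we make $t_1,t_2,\dots$ distinct and nonzero.

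Let $a_k^0=\frac12\min\{1,\gamma\}z_k^0$, and define $n_k^0,y_k^0$ as above. These three sequences are fixed positive multiples of $t_k$. With the values $\frac12n_k^0t_k$ and $\frac12a_k^0y_k^0$, the slacks of these scalar data are fixed positive multiples of $(t_i-t_k)^2$. They are bounded away from zero when $i\ne k$ and one of the indices lies in $\{1,\dots,k_0\}$.

Form the direct sum of the scalar data and the given data, with the given vectors multiplied by $\eta$ and the given values by $\eta^2$. The slacks add, so all of them are nonnegative for small $\eta$. Mark the combined data by a tilde and define
$$g(x)=\sup_{k\in\mathbb N\cup\{*\}}\big\{\tilde{\mathbf g}_k+\langle\tilde n_k,x-\tilde u_k\rangle\big\}.$$
Then $g\in\Gamma_0$, $g\geqslant0=g(0)$, $g(\tilde u_k)=\tilde{\mathbf g}_k$ and $\tilde n_k\in\partial g(\tilde u_k)$. Define $\varphi$ in the same way, and let $f$ be its envelope from Lemma 2.1. Then $\nabla f(\tilde z_k)=\tilde a_k$, and hence $T\tilde z_k=\tilde u_k$. □

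**Proof of Theorem 3.4(i).** Let $J$ be the one-point compactification of $\mathbb Z\setminus\{0\}$, and set $w^\infty=0$. We regard $L^2(\mathbb T;\mathbb C^l)$ as a real Hilbert space. For $u,a$ in this space, put $n=-\Phi u-a$, $y=(1-\Phi)u-a/\gamma$ and
$$\pi(j)=\langle n,(1-w^j)u\rangle,\qquad\pi'(j)=\langle a,(1-w^j)y\rangle,\qquad j\in J .$$
Both functions are continuous on $J$ by the Riemann–Lebesgue lemma. As $l$, $u$ and $a$ vary, the pairs $(\pi,\pi')$ form a convex cone in $C(J)^2$, because direct sums add them.

Suppose that this cone contains no pair of strictly positive functions. By the Hahn–Banach theorem, there are finite nonnegative measures $\mu,\nu$ on $J$, not both zero, with $\int\pi\,d\mu+\int\pi'\,d\nu\leqslant0$ on the cone. For the corresponding functions $M,N$ of Lemma 3.6, this reads
$$\int_{\mathbb T}\Big[\operatorname{Re}(\Phi\overline M)|u|^2+\operatorname{Re}(\bar aWu)+\gamma^{-1}\operatorname{Re}N\,|a|^2\Big]\geqslant0$$
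for all scalar-valued $u,a$. The Hermitian form in the integrand is then nonnegative at every point. This is (3.5) with $\gamma_1=\gamma$. Lemma 3.6 gives $\gamma(p)\geqslant\gamma$, a contradiction.

Hence some $u,a$ satisfy $\pi,\pi'\geqslant2\epsilon$ on $J$ for some $\epsilon>0$. For $\rho>1$ and $k\geqslant1$, put
$$u_k=\rho^kw^{-k}u,\qquad a_k=\rho^kw^{-k}a,\qquad\mathbf g_k=\tfrac12\langle n_k,u_k\rangle,\qquad\boldsymbol\varphi_k=\tfrac12\langle a_k,y_k\rangle .$$
Since $\theta_{s,k}\to p_s$, we have $\rho^{-k}w^kn_k\to-\Phi(w/\rho)u-a$. This limit tends to $n$ as $\rho\downarrow1$. Let $c_0=\pi(\infty)-\epsilon>0$. For $\rho$ close to $1$ and all large $i\ne k$, we obtain
$$\langle n_k,u_k\rangle\geqslant c_0\rho^{2k},\qquad\langle n_k,u_i\rangle\leqslant\rho^{i+k}\big(\pi(\infty)-\pi(k-i)+\epsilon\big)\leqslant c_0\rho^{i+k}.$$
Thus
$$S_{ik}=\mathbf g_i+\mathbf g_k-\langle n_k,u_i\rangle\geqslant\tfrac12c_0(\rho^i-\rho^k)^2\geqslant0 .$$
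Also $S_{*k}=S_{k*}=\mathbf g_k\geqslant0$ for large $k$. If one index stays in a fixed finite set and the other is a large $k$, the slack is at least $\frac12c_0\rho^{2k}-C\rho^k-C$, which is bounded below. The same argument applies to $S'$. Lemma 3.9 now gives the required problem. □

**Proof of Theorem 3.4(ii).** Here $m>0$. Let $\beta=2\alpha/(3m)$ and $\mathcal H=L^2(\mathbb R)$. Choose $\psi\in C_c^\infty(0,1)$ with $\|\psi'\|=1$. For $t\geqslant1$ put
$$K=t^{-\beta}(1+t^{-1/6}),\qquad\vartheta=3t^{1/3},\qquad\omega=\vartheta'=t^{-2/3},\qquad H=\omega^{-1}\sqrt{2K/m}.$$
Let $x(t)=H(t)\psi(\cdot-\vartheta(t))$. We take $u_k=x(k)$, $a_k=0$ and $\boldsymbol\varphi_k=0$, so that $S'=0$. Below, scalar functions are evaluated at $k$ unless stated otherwise.

For each fixed $j$,
$$x^{(j)}(k)=H(-\omega)^j\big[\psi^{(j)}(\cdot-\vartheta)+O(k^{-1/3})\big].\tag{3.17}$$
By (C3), $e_k=-(\alpha/k)x'(k)+O(H\omega^2/k)$. Since $n=e-\Phi u$, Taylor's formula gives
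$$n_k=-mx''(k)-\frac\alpha kx'(k)+O(H\omega^3),\qquad\Delta n_k=-mx'''(k)+O(H\omega^3k^{-1/3}).\tag{3.18}$$
As $\langle\psi,\psi'\rangle=0$, we have $\frac m2\|x'\|^2=K+\frac m2(H')^2\|\psi\|^2$ for all $t$. The last term is $O(Kt^{-2/3})$, and its derivative is $O(Kt^{-5/3})$. Hence
$$\tfrac12\langle n_k+n_{k-1},d_k\rangle=-K'-3\beta K/k+O(k^{-\beta-4/3}).$$
Define $\mathbf g_k$ by letting $\Delta\mathbf g_k$ equal the left side and requiring $\mathbf g_k\to0$. Summation, together with (3.17) and (3.18), gives
$$\mathbf g_k=2K-\frac3{6\beta+1}k^{-\beta-1/6}+O(k^{-\beta-1/3}),\qquad\langle n_k,u_k\rangle=2K+O(k^{-\beta-1/3}).$$
Thus $0\leqslant\mathbf g_k\leqslant\langle n_k,u_k\rangle$ for large $k$. This settles the slacks between large indices and $*$.

Let $i,k$ be large and put $\ell=\vartheta(i)-\vartheta(k)$. If $|\ell|>2$, then $n_k$ and $u_i$ have disjoint supports, and
$$S_{ik}=\mathbf g_i+\langle n_k,u_k\rangle-\mathbf g_k\geqslant0 .$$
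Suppose that $|\ell|\leqslant2$. Let $\hat u(s)$ and $\hat n(s)$ be the piecewise affine curves with values $u_j$ and $n_j$ at $s=\vartheta(j)$. By the definition of $\mathbf g$,
$$S_{ik}=\int_{\vartheta(k)}^{\vartheta(i)}\!\int_{\vartheta(k)}^{s}\langle\hat n'(s'),\hat u'(s)\rangle\,ds'\,ds .$$
By (3.17) and (3.18), uniformly on this range,
$$\hat u'(s)=-H\big[\psi'(\cdot-s)+o(1)\big],\qquad\hat n'(s)=mH\omega^2\big[\psi'''(\cdot-s)+o(1)\big].$$
The integrand therefore equals $2K[\langle\psi''(\cdot-s'),\psi''(\cdot-s)\rangle+o(1)]$. It follows that
$$S_{ik}=K\big[\|\psi'(\cdot-\ell)-\psi'\|^2+o(1)\ell^2\big].$$
This is nonnegative for large $k$, because $\|\psi'(\cdot-\ell)-\psi'\|^2\geqslant c\ell^2$ for $|\ell|\leqslant2$.

Finally, $\mathbf g_k$ and $\langle n_k,u_k\rangle$ are bounded. If one index is fixed, $\langle n_k,u_i\rangle$ vanishes for all but finitely many values of the other. So all slacks are bounded below, and Lemma 3.9 applies. The stated bounds follow from $\mathbf g_k\sim2k^{-\beta}$ and $H\geqslant ck^{2/3-\beta/2}$. □

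## 4. Applications

### 4.1. Split feasibility problem

Let $\mathcal C\subset\mathcal H_1$ and $\mathcal Q\subset\mathcal H_2$ be closed convex sets with $\mathcal C\cap\mathcal F^{-1}(\mathcal Q)\ne\emptyset$. If $g_1,g_2$ are their indicator functions, Algorithm 3.1 becomes the multi-inertial CQ method
$$u_k=\mathcal P_{\mathcal C}\big(z_k-\lambda\mathcal F^*(I-\mathcal P_{\mathcal Q})\mathcal Fz_k\big).$$
For this problem less damping is sufficient.

**Theorem 4.1.** *Assume* (C2), (C3), *and either* (A) *or* (B). *Then*
$$\operatorname{dist}^2(\mathcal Fu_k,\mathcal Q)=O(k^{-\min\{2,\,\alpha/m\}}).$$
*If $\alpha\geqslant2m$, then $\{u_k\}$ converges weakly to a solution.*

*Proof.* With a solution at the origin, we have $g(u_k)=0$ and $\langle n_k,u_k\rangle\geqslant0$. The characterization of $\mathcal P_{\mathcal Q}$ gives
$$\langle a_k,z_k\rangle\geqslant\lambda\|(I-\mathcal P_{\mathcal Q})\mathcal Fz_k\|^2=2f(z_k).$$
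Thus (3.4) holds with $\kappa=2$, and the proof of Theorem 3.3 applies with this value. □

### 4.2. One, two and three inertial terms

Any choice of $M,N$ in (3.2) gives a lower bound for $\gamma(p)$. The choice $M=N=1-w$ gives
$$\gamma(p)\geqslant\inf_{w\in\mathbb T\setminus\{1\}}2\operatorname{Re}\frac1{1-p(w)}\tag{4.1}$$
for aperiodic $p$. For two inertial terms, this test finds every aperiodic $p$ with $\gamma(p)>0$.

**Corollary 4.2.** *Assume* (C3) *with $p=(1-q,q)$.*

(i) *Let $-1/3<q<1$, $\lambda L<(1+3q)/(1+q)^2$ and $\alpha\geqslant3(1+q)$. Under* (C1) *and* (C2), *we have $\Theta(u_k)=O(k^{-2})$, and $\{u_k\}$ converges weakly to a solution.*

(ii) *If $q\leqslant-1/3$ or $q>1$, then for all $\lambda,L>0$ the method diverges geometrically on some problem satisfying* (C1) *and* (C2).

*Proof.* We have $Q=1+qw$, $m=1+q$ and $m_2=1+3q$. The vector $p$ is aperiodic for $q\ne1$. For $|q|<1$,
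$$2\operatorname{Re}\frac1{1-p(w)}=1+\frac{q(1-q)}{|1+qw|^2}\geqslant\frac{1+3q}{(1+q)^2}.$$
So (i) follows from (4.1) and Theorem 3.3. In (ii), either $m_2\leqslant0$ or $\Phi$ has a zero in the open disc. Lemma 3.6 gives $\gamma(p)=0$, and Theorem 3.4(i) applies. □

For $-1/2<q\leqslant-1/3$, the polynomial $\Phi$ takes no negative value on the closed disc. Hence the limiting scalar recursions $u_k=tz_k$, $0<t<1$, are all stable. The divergence in (ii) cannot be detected by this usual linear test.

**Example 4.3.** Longer multipliers improve on (4.1).

(a) For one inertial term, $p=(1)$, take $M=5(1-w)+(1-w^{-1})$ and $N=2(1-w)+(1-w^2)$. Then $A=2-\cos\omega$, $D=2+\cos\omega$ and $B=3+2i\sin\omega$. Hence $\gamma(p)\geqslant16/13$, whereas (4.1) gives $1$.

(b) For $p=(-0.8,\,0.99,\,0.81)$ we have $\Phi=M^2$ with $M=0.1(1-w)+0.9(1-w^2)$. Since $|M|^2\leqslant2\operatorname{Re}M$, the choice $N=M$ gives $\gamma(p)\geqslant1$. The test (4.1) gives nothing, because $\operatorname{Re}(1-p(w))<0$ at $w=e^{5\pi i/6}$.

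### 4.3. The delayed coefficient from image restoration

Let $t_1=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. Then
$$\theta_k=\frac{t_k-1}{t_{k+1}}=1-\frac3k+O(k^{-2}\log k).$$
The image restoration experiments in [15] use $\theta_{2,k}=\theta_k$ for $k\leqslant200$, and their other coefficients are nonnegative and $O(k^{-4})$.

Suppose that this rule is continued for all $k$ in Algorithm 3.1, with $\lambda L<1$. Then (B) holds with $p(w)=w^2$, $m=2$ and $\alpha=3$. By Theorems 3.3 and 3.4(ii), the worst-case order of $\Theta(u_k)$ is exactly $1/k$, and the iterates can be unbounded. For split feasibility, Theorem 4.1 gives the bound $O(k^{-3/2})$.

If $\theta_k$ is replaced by $\theta_k^2$, then $\alpha=6=3m$. This restores the rate $O(k^{-2})$ and weak convergence. More generally, the same conclusion holds for the coefficient $\theta_k^{\,s}$ placed on the difference of lag $s$.

These statements concern constant stepsizes. The algorithm of [15] uses self-adaptive steps and an additional gradient step, and its experiments switch the large coefficient off, so there is no conflict with the convergence theorem proved there.

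## 5. Conclusion

For split variational inclusion problems with subdifferential operators, we have classified the constant-stepsize multi-inertial methods that satisfy (C3) with an aperiodic limit $p$, apart from the single stepsize $\lambda L=\gamma(p)$. Above this stepsize, geometric divergence occurs on some problem. Below it, the exponent depends only on the ratio of the damping $\alpha$ to the mean lag $m$, and the rate $O(k^{-2})$ holds on all problems exactly when $\alpha\geqslant3m$. The same rates hold for proportionally damped nonnegative $p$ when $\lambda L<1$. The critical stepsize itself, periodic $p$ outside case (B), and self-adaptive stepsizes are not treated here.
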